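# A sharp noise threshold for tracking stabilizer states with single-copy Clifford measurements

Claude

*Autonomous unpublished manuscript*

## Abstract

On a globally depolarized stabilizer state of prime local dimension $p$ and retained weight $c$, the adaptive single-copy learner of Bittel, Eisert, Gong, Mele and Schatzki needs linearly many copies exactly when $c^2>p/(p+1)$, as Schubr showed. We prove that this threshold becomes information-theoretic when the target may drift. Suppose that on average $\gamma$ of the $n$ stabilizer generators change per round of two copies, with bursts of order $n^{1/3}$ allowed. If $c^2\le p/(p+1)$, then for every fixed $\gamma>0$, every learner measuring single copies in adaptively chosen Clifford bases needs $\exp(\Omega(n^{1/3}))$ copies to name the current target even once. Computation and classical memory are unrestricted. Above the threshold, the unchanged learner needs $O(n)$ copies whenever $\gamma<\mu=c^2/p-(1-c^2)$, and the lower bound returns for $\gamma>2\mu/(1+c)$. For qubits, two-copy Bell measurements need only $O(n)$ copies at every fixed $c>0$, provided $\gamma$ is small enough in terms of $c$.

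**Keywords.** stabilizer learning; depolarizing noise; drifting sources; adaptive measurements; sample complexity.

## 1 Introduction

Bittel et al. [1] showed that classical feedback can replace two-copy measurements in stabilizer learning. Their algorithm repeatedly changes its measurement frame so that more stabilizers of the target become diagonal. Schubr [2] solved this process under global depolarization and found that its cost changes from linear to exponential at $c^2=p/(p+1)$. That result concerns one update rule, and leaves open whether the threshold limits any other learner.

For a fixed target, counting copies cannot reveal a superpolynomial barrier. For example, classical shadows identify a qubit target from $O_c(n^2)$ copies, given exhaustive search [3]. We show that such a barrier does appear when the target changes, however slowly, and that it lies exactly at Schubr's threshold. It applies to all adaptive single-copy Clifford learners, including those that reuse outcomes, backtrack, or maintain many frames.

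The proof has two parts. First, over a short window, no learner can make stabilizers diagonal much faster than the update of [1], and below threshold none has positive speed. Second, if the source changes more generators than the learner has made diagonal, the entire transcript becomes nearly independent of the new target. The short-window bound can therefore be repeated for superpolynomially many windows.

### 1.1 Relationship to earlier work

The update is due to [1]. Its exact transition law and the quantity $\mu$ are due to [2], and our positive result uses that law. Hinsche and Helsen [4] and Arunachalam and Schatzki [5] proved single-copy testing lower bounds of order $\sqrt n$ and $n$, respectively, for a fixed stabilizer state. We follow them and Chen, Cotler, Huang and Li [6] in using likelihood ratios against the maximally mixed state. Indistinguishability alone cannot locate the threshold, because the update of [1] makes progress while its transcript still looks uniform. We bound that hidden progress.

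Gollakota and Liang [7] give statistical-query and parity-based hardness for noisy stabilizer learning in a PAC model. Drifting targets are a classical subject in learning theory [8], and Gong and Hu [9] study the tracking of continuous control drift in quantum devices. Refreshing a secret to erase accumulated knowledge is an idea from continual-leakage cryptography [10]. Our two-copy comparison combines Bell sampling [11] with the degree test for planted cliques [12].

### 1.2 The model and main conclusions

Fix a prime $p$ and $0<c\le1$. In round $\tau=0,1,\dots$ the learner receives two copies of
$$\rho_\tau=c|\psi_\tau\rangle\langle\psi_\tau|+(1-c)I/p^n,$$
where $\psi_\tau$ is an $n$-qudit stabilizer state. Let $n-\delta_\tau$ be the number of independent stabilizers, with their eigenvalues, shared by $\psi_\tau$ and $\psi_{\tau+1}$. Replacing one two-qudit gate in a Clifford preparation circuit gives $\delta_\tau\le4$. The sequence is **$(\gamma,B)$-drifting** if any $k$ consecutive values of $\delta_\tau$ sum to at most $\gamma k+B$. It is chosen before the experiment.

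A **single-copy Clifford learner** applies a Clifford unitary to each copy and measures it in the computational basis. Each unitary may depend arbitrarily on private randomness and all earlier outcomes. In each round the learner records one candidate stabilizer state. As in [2], it succeeds if some candidate equals the target of that round. It need not recognize its success.

Put
$$\mu=\frac{c^2}{p}-(1-c^2),\qquad \nu=\frac{\max(\mu,0)}{1+c}.$$
Constants denoted $C_p$ depend only on $p$.

**Theorem 1.1 (Tracking transition).** *Let $0<\gamma\le1$.*

*(i) Suppose $\gamma<\mu$. There are $a,A>0$, depending on $p,c,\gamma$, such that on every $(\gamma,B)$-drifting sequence and for every $T\ge A(n+B)$, the update of [1] records the current target in at least $aT$ of the first $T$ rounds in expectation. For $0<\varepsilon\le1/2$, it succeeds with probability $1-\varepsilon$ within $O((n+B)\log(1/\varepsilon))$ rounds.*

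*(ii) Suppose $g=\gamma-2\nu>0$, and let $m\ge2$ be even with $100m^3\le n$. There is a distribution on $(\gamma,m)$-drifting sequences for which every single-copy Clifford learner succeeds within $T$ rounds with probability at most*
$$C_p\,T\,m^4e^{-g^2m/128}. \tag{1}$$
*The same expression bounds the total variation distance between its transcript and its transcript on maximally mixed inputs.*

For fixed $p,c,\gamma$ and $B=n^{1/3}$, this gives the following regimes.

| Retained signal | Drift rate | Copies for constant success probability |
|---|---|---|
| $c^2\le p/(p+1)$ | every $\gamma>0$ | $\exp(\Omega(n^{1/3}))$ |
| $c^2>p/(p+1)$ | $\gamma<\mu$ | $O(n)$ |
| $c^2>p/(p+1)$ | $\gamma>2\mu/(1+c)$ | $\exp(\Omega(n^{1/3}))$ |

Thus a single-copy Clifford learner with polynomially many copies can tolerate some positive drift rate **if and only if** $c^2>p/(p+1)$. In that range $2/(1+c)<1.11$, so no such learner tolerates a rate 11 percent higher than the unchanged update does. At $c=1$ the critical rate is exactly $1/p$. Any burst allowance $B=\omega(\log n)$ already gives a superpolynomial lower bound.

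Section 3 proves part (i) and the two-copy comparison. Sections 4 and 5 prove the speed limit, and Section 6 deduces part (ii).

## 2 Stabilizer geometry and likelihoods

Let $V=\mathbb F_p^{2n}$ with its symplectic form, and let $\omega=e^{2\pi i/p}$. The Weyl operators $W_v$ are tensor products of the usual single-qudit ones, with $W_v^p=I$. A stabilizer state $\phi$ has a Lagrangian label space $L_\phi$ and an *eigenvalue function* $\chi_\phi$, defined by $W_v\phi=\omega^{\chi_\phi(v)}\phi$ for $v\in L_\phi$.

The difference of two eigenvalue functions is linear on their common domain, also for $p=2$. The eigenvalue functions on a Lagrangian $M$ form an affine space over $M^*$, and label the outcomes of the corresponding Clifford basis.

Write $L,\sigma$ for the label space and eigenvalue function of the target $\psi$, and put $d(M)=\dim(M\cap L)$. Relative to a maximally mixed input, an outcome $\phi$ has likelihood ratio
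$$w_\phi=1-c+cp^n|\langle\phi|\psi\rangle|^2=1+c\sum_{0\ne v\in L_\phi\cap L}\omega^{\chi_\phi(v)-\sigma(v)}. \tag{2}$$
In particular $0\le w_\phi\le|L_\phi\cap L|$. Let $\mathbb P_0$ be the transcript law on maximally mixed inputs. For a fixed target, an adaptive transcript has density $\Lambda=\prod_iw_{\phi_i}$ relative to $\mathbb P_0$. In lower bounds we fix the learner's private randomness.

Unless stated otherwise, $\mathbb E$ averages over a uniform target with the outcomes held fixed. An isotropic subspace of dimension $r$ lies in $L$ with probability
$$\prod_{i=0}^{r-1}(p^{n-i}+1)^{-1}\le p^{-nr+r^2/2}. \tag{3}$$

**Lemma 2.1 (Counting tuples).** *For Lagrangians $M_1,\dots,M_j$, with repetitions allowed,*
$$\mathbb E\prod_i|M_i\cap L|\le p^{2j^2}.$$
*Suppose a subspace $P$ meets each $M_i$ in codimension at least $\Delta$ in $M_i$. Then the expected number of tuples in $\prod_i(M_i\cap L)$ whose span meets $P$ nontrivially is at most $p^{3j^2-\Delta}$.*

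*Proof.* Choose the positions of a maximal independent subtuple, in at most $2^j$ ways. If there are $r$ positions, their entries have at most $p^{nr}$ choices and the remaining entries at most $p^{r(j-r)}$. By (3), the expectation is at most $2^jp^{j^2/2}\le p^{2j^2}$.

For independent uniform $v_i\in M_i$, each nontrivial linear combination lies in $P$ with probability at most $p^{-\Delta}$. So the second count retains at most a fraction $p^{j-\Delta}$ of the $p^{nr}$ choices. □

By *gates controlled by qudit $j$* we mean products of the gates $\sum_y|y\rangle\langle y|_j\otimes W_v^y$ and of diagonal Cliffords on qudit $j$ that fix $|0\rangle$. They act as the identity when qudit $j$ is $|0\rangle$. They can transform any Weyl operator with $X_j$-exponent one into $X_j$, while taking a prescribed eigenvalue to one.

## 3 Tracking above the threshold

**Lemma 3.1 (Returns under drift).** *Let $0<\gamma<\mu_0\le1$ and $\beta>0$. Let $\delta_\tau$ be fixed nonnegative integers, any $k$ consecutive values of which sum to at most $\gamma k+B$. Suppose $r_\tau\in\{0,\dots,n\}$ satisfies $r_{\tau+1}\le r_\tau+\xi_\tau+\delta_\tau$ with $|\xi_\tau|\le1$. Suppose also that, given the past,*
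$$\mathbb E\xi_\tau\le-\mu_0+2^{-r_\tau},\qquad \mathbb P\{r_\tau+\xi_\tau=\max(r_\tau-1,0)\}\ge\beta.$$
*Then $\sum_{\tau<T}\mathbb P(r_\tau=0)\ge aT$ for $T\ge A(n+B)$, where $a,A>0$ depend only on $\gamma,\mu_0,\beta$.*

*Proof.* Choose $\gamma'\in(\gamma,\mu_0)$ and define a deterministic backlog by
$$q_0=0,\qquad q_{\tau+1}=\max(q_\tau+\delta_\tau-\gamma',0).$$
Summing increments shows that at most $(\gamma T+B)/\gamma'$ indices $\tau\le T$ have $q_\tau>0$.

The process $Y=r-q$ has increments at most $\xi_\tau+\gamma'$. Their mean is bounded away from zero on the negative side once $r_\tau$ exceeds a constant. Otherwise $Y_\tau$ is at most that constant. Hence, for small $\theta,a_0>0$ and some constant $C$,
$$\mathbb Ee^{\theta Y_{\tau+1}}\le(1-a_0)\mathbb Ee^{\theta Y_\tau}+C.$$
So there is a constant $K_0$ with $\mathbb P(Y_\tau\le K_0)\ge1/2$ for all $\tau\ge K_0n$.

Put $K=\lceil K_0/(1-\gamma')\rceil$ and take $\tau\ge K_0n+K$ with $q_\tau=0$. The sums $s_j=\delta_{\tau-j}+\dots+\delta_{\tau-1}$ satisfy $q_{\tau-j}+s_j\le\gamma'j$. Being integers, they also satisfy $s_j\le j-1$. With probability at least $\beta^K/2$, we have $Y_{\tau-K}\le K_0$ and the next $K$ updates are all favorable. On this event,
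$$r_\tau\le\max\Big\{r_{\tau-K}+s_K-K,\ \max_{1\le j\le K}(s_j-j+1)\Big\}\le0.$$
A constant fraction of the indices below $T$ qualify. □

*Proof of Theorem 1.1(i).* Let $r=n-d(M)$ for the current frame $M$. By [2, Lemma 2.2 and Theorem 3.1], one update changes $r$ by at most one. It decreases $r$ with probability at least $(1-p^{-r})c^2/p$ and increases it with probability at most $1-c^2$. The change of target then adds at most $\delta_\tau$.

Lemma 3.1 applies with $\mu_0=\mu$ and $\beta=c^2/(2p)$. At $r=0$ the recorded candidate is correct with probability at least $c$, which proves the first claim. A block of $\lceil A(n+B)\rceil$ rounds therefore contains a success with probability bounded below, from any initial frame. Repeating blocks proves the second. □

**Proposition 3.2 (Two copies have no threshold).** *Let $p=2$. For every $c>0$ there is $\gamma_0>0$ such that, for $\gamma<\gamma_0$ and large $n$, a learner that also uses two-copy Bell measurements attains the guarantee of Theorem 1.1(i).*

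*Proof.* Bell sampling of two pure copies gives a uniform element of a fixed coset of $L$ [11]. If either copy is maximally mixed, the label is uniform in $V$. Two rounds with the same target therefore give a difference that is uniform in $L$ with probability $c^4$, and uniform in $V$ otherwise.

Use blocks of $2\ell+1$ rounds. In the first round, measure in the current frame $M$ and record the outcome. From the others obtain $\ell$ differences. Choose the first difference $v$ that commutes with the largest number of the others, and replace $M$ by $(M\cap v^\perp)+\langle v\rangle$.

A label in $L$ commutes with an independent difference with probability at least $(1+c^4)/2$. For a label outside $L$ the probability is $1/2$. By Hoeffding's inequality, a large constant $\ell$ gives $v\in L\setminus\{0\}$ with probability at least $0.9$. By symmetry, $v$ is then uniform in that set.

The update decreases $r$ when $v\in L\setminus M$, preserves it when $v\in M$, and never increases it by more than one. In a block during which the target changes, charge two extra units of drift and count the update as favorable. Lemma 3.1 now applies to blocks, with $\mu_0=0.8$, $\beta=0.45$, drift rate $3(2\ell+1)\gamma$ and burst allowance $3B$. □

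## 4 A speed limit for nearby frames

From now on, $m\ge2$ and $n\ge100m^3$.

The *agreement space* $R(\phi_1,\dots,\phi_h)$ is the subspace of $\bigcap_iL_{\phi_i}$ on which all the eigenvalue functions coincide. Call the sequence **fresh** if, for every $i\ge2$,
$$R(\phi_1,\dots,\phi_i)\ne R(\phi_1,\dots,\phi_{i-1})\cap L_{\phi_i}.$$
The left side is then a hyperplane in the right side.

**Proposition 4.1 (Nearby frames).** *Let $c^2\ge p/(p+1)$. Let $\phi_1,\dots,\phi_h$ be fresh, with $1\le h\le m$, and let $M_*$ be a Lagrangian satisfying*
$$\dim\big(M_*\cap R(\phi_1,\dots,\phi_h)\big)\ge n-15m^3.$$
*Then $\Lambda=\prod_iw_{\phi_i}$ has $\mathbb E\Lambda\ge1/2$, and for $0\le x\le m$,*
$$\mathbb E\big[\Lambda\,\mathbf 1\{d(M_*)\ge\nu m+x\}\big]\le C_pm^3e^{-x^2/(8m)}. \tag{4}$$

We remove the outcomes in reverse order. A learner may reuse an earlier outcome as a guess for the target's eigenvalues, so the induction must carry such guesses along. They are the probes defined below.

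*Proof.* **Step 1: a flag of subspaces.** Start from $R_0=L_{\phi_1}$. For each $i=2,\dots,h$, descend one dimension at a time to the intersection with $L_{\phi_i}$; call these *empty steps*. Then descend once more to $R(\phi_1,\dots,\phi_i)$; call this the *sample step* of $\phi_i$. Finish with empty steps down to the intersection with $M_*$. This gives $R_0\supset\dots\supset R_J$ with $J\le15m^3$ and $R_J\subset M_*$.

Choose Clifford coordinates in which $\phi_1=|0^n\rangle$ and $R_j$ is spanned by the labels of $Z_{j+1},\dots,Z_n$. Outcomes introduced before step $j$ have qudits $j,\dots,n$ in state $|0\rangle$. An outcome introduced at step $j$ has qudits $j+1,\dots,n$ in state $|0\rangle$ and, after rescaling, qudit $j$ in state $|1\rangle$. Let $\Lambda_j$ be the product of the weights introduced through step $j$, so that $\Lambda_0=w_{\phi_1}$.

**Step 2: the potential.** Let $M\supset R_j$ be a Lagrangian, and choose an eigenvalue function $\alpha$ on $M$ vanishing on $R_j$. A *probe* is a pair $(a,f)$, where $a\in\mathbb F_p$ is its *degree* and $f\in M^*$ vanishes on $R_j$. Its *syndrome* is the linear functional
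$$a(\sigma-\alpha)+f\quad\text{on }M\cap L.$$
A different choice of $\alpha$ only relabels the probes, and preserves their degrees.

A *level-$j$ test* consists of such an $M$ and a linear space $\mathcal A$ of probes. Let $u$ be the dimension of the common kernel of their syndromes. Let $b=1$ if some probe in $\mathcal A$ has nonzero degree and zero syndrome, and let $b=0$ otherwise. Define
$$\Phi=u+\kappa b,\qquad\kappa=\frac{c}{p(1+c)}.$$
For $0\le\lambda\le1/4$, let $\Psi_j$ be the maximum of $\mathbb E[\Lambda_je^{\lambda\Phi}]$ over all level-$j$ tests. Since $e^{\lambda\Phi}\le2|M\cap L|$, Lemma 2.1 gives $\Psi_0\le C_p$. We claim that
$$\Psi_j\le\begin{cases}e^{\lambda\nu+2\lambda^2}\Psi_{j-1}+C_p&\text{at a sample step},\\ \Psi_{j-1}+C_p&\text{at an empty step}.\end{cases} \tag{5}$$

**Step 3: removing one qudit.** Let $z$ and $e$ be the labels of $Z_j$ and $X_j$. The event $z\in L$ has probability at most $p^{-n}$. By Cauchy–Schwarz and Lemma 2.1, it contributes at most
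$$2p^{4(m+1)^2-n/2}\le p^{-40m^3} \tag{6}$$
to any of the expectations considered here. We therefore work on the event $z\notin L$.

Project qudit $j$ of $\psi$ onto $|0\rangle$. This gives a stabilizer state $\bar\psi$ on the other qudits, with data $\bar L,\bar\sigma$. There is a functional $\eta\in\bar L^*$ such that
$$L\cap z^\perp=\{v+\eta(v)z:v\in\bar L\},\qquad\sigma(v+\eta(v)z)=\bar\sigma(v).$$
Gates controlled by qudit $j$ fix $\bar\psi$ and can shift $\eta$ arbitrarily. Hence $\eta$ is uniform given $\bar\psi$.

The weight $\Lambda_{j-1}$ depends only on $\bar\psi$. For a new outcome $\phi=\bar\phi\otimes|1\rangle_j$, equation (2) reads
$$w_\phi=1-c+c\,|\bar L\cap L_{\bar\phi}|\;\mathbf 1\{\eta=\bar\sigma-\chi_{\bar\phi}\text{ on }\bar L\cap L_{\bar\phi}\}. \tag{7}$$
Its mean given $\bar\psi$ is one. Together with (6), this proves $1/2\le\mathbb E\Lambda_j\le2$ for all $j$. Weighting by (7) amounts to imposing the displayed constraint on $\eta$ with probability $c$.

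Fix a level-$j$ test $(M,\mathcal A)$. If $z\in M$, write $M=\bar M\oplus\langle z\rangle$. Otherwise $M$ contains a label with $X_j$-exponent one, supported on the first $j$ qudits. A change of coordinates controlled by qudit $j$ then gives $M=\bar M\oplus\langle e\rangle$. This change fixes $R_j$ and the earlier outcomes, and preserves the form of the new outcome. Put $\bar D=\bar M\cap\bar L$.

At a sample step, draw $\alpha$ uniformly from the eigenvalue functions on $\bar M$ that agree with $\chi_{\bar\phi}$ on $\bar M\cap L_{\bar\phi}$. This choice is independent of $\bar\psi$, and $\alpha$ vanishes on $R_j$. On $\bar D$, the functional $\bar\sigma-\alpha$ is uniform subject to the constraint in (7). Under the weighted law we may therefore write
$$\eta|_{\bar D}=\bar\sigma-\alpha+\epsilon,$$
where $\epsilon=0$ with probability $c$ (a *clean* step), and $\epsilon$ is uniform in $\bar D^*$ otherwise (a *noisy* step). An empty step has the same description with any $\alpha$ vanishing on $R_j$, and is always noisy. Fix $\alpha$, and use it as the reference for probes, extended by the eigenvalue one on $z$ or $e$.

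**Step 4: the preceding test.** Define a space $\mathcal C$ and a linear functional $k$ on it as follows.

- If $M=\bar M\oplus\langle z\rangle$, take $\mathcal C=\mathcal A$ and $k(a,f)=f(z)$.
- If $M=\bar M\oplus\langle e\rangle$, take $\mathcal C=\mathcal A\oplus\langle\beta\rangle$. Set $k=0$ on $\mathcal A$, and give the new symbol $\beta$ the values $a=0$, $f=0$, $k=1$.

Define linear maps $\mathcal C\to\bar D^*$ by
$$\Theta=(a+k)(\bar\sigma-\alpha)+f,\qquad\Theta^+=\Theta+k\epsilon.$$
In the second case, $\Theta^+\beta=\eta|_{\bar D}$.

The probes $(a+k,f|_{\bar M})$, extended by zero on $z$, form a level-$(j-1)$ test on $\bar M\oplus\langle z\rangle$. This test does not depend on $\psi$. With $K=\ker\Theta$, its statistics are
$$u=\dim\bar D-\operatorname{rank}\Theta,\qquad b=\mathbf 1\{(a+k)|_K\ne0\}.$$

If $M\cap L\subset z^\perp$, the statistics of the original level-$j$ test are
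$$u^+=\dim\bar D-\operatorname{rank}\Theta^+,\qquad b^+=\mathbf 1\{a|_{\ker\Theta^+}\ne0\}. \tag{8}$$
In the first case this follows by substitution. In the second, $M\cap L=\ker(\eta|_{\bar D})$, and a functional vanishes there exactly when it is a multiple of $\Theta^+\beta$.

It remains to consider a *new vector*, meaning an element of $M\cap L$ outside $z^\perp$. This requires the second case and, by commutation, $\eta|_{\bar D}=0$. Suppose these conditions hold. Any element $e+v+yz$ of $L$ then has $v\in\bar D^\perp=\bar L+\bar M$, so we can arrange $v\in\bar M$. Commutation determines this $v$ modulo $\bar D$ from $\bar\psi$ and $\eta$, and $y$ is unique. Diagonal Cliffords on qudit $j$ preserve $\bar\psi$, $\eta$ and all the weights, and they shift $y$ and the eigenvalue. Thus a new vector occurs with probability $1/p$, and its eigenvalue is uniform.

Evaluate the syndromes of $\mathcal A\cap\ker\Theta^+$ at the new vector $e+v$. This gives a functional $\zeta=f(e+v)+y'a$ on that space of probes, with $y'$ uniform. Relative to (8), $u^+$ increases by one exactly when $\zeta=0$, and $b^+$ is replaced by $\mathbf 1\{a|_{\ker\zeta}\ne0\}$.

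If $b^+=0$, the potential gains at most one. If $b^+=1$ and the functional $f(e+v)$ is not a multiple of $a$, it gains nothing. In the remaining case it gains one with probability $1/p$ and loses $\kappa$ otherwise. When $b^+=1$, the mean gain from a new vector is therefore at most
$$G=\frac1p-\Big(1-\frac1p\Big)\kappa>0.$$

**Step 5: the mean increment.** Condition on $\bar\psi$ and put $b_1=\mathbf 1\{a|_K\ne0\}$. A clean step has $u^+=u$ and $b^+=b_1$. It can create a new vector only if $\beta\in K$, which forces $b=1$ and $k|_K\ne0$.

Call a noisy step *exceptional* if $\epsilon\in\operatorname{im}\Theta$. This has probability $p^{-u}$, and the potential then increases by at most three. Any other noisy step has $\ker\Theta^+=K\cap\ker k$. It creates no new vector, and
$$u^+=u-\mathbf 1\{k|_K\ne0\},\qquad b^+\le\min(b,b_1). \tag{9}$$

For the moment, assign the bound (9) to exceptional steps as well. Then an empty step never increases the potential. At a sample step, the mean increment has the following bounds.

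| Case | Upper bound on mean increment |
|---|---|
| $k=0$ on $K$ | $0$ |
| $k\ne0$ on $K$, $b=0$ | $c\kappa-(1-c)$ |
| $k\ne0$ on $K$, $b=1$, $b_1=0$ | $c/p-\kappa-(1-c)$ |
| $k\ne0$ on $K$, $b=b_1=1$ | $cG/p-(1-c)$ |

By the choice of $\kappa$, the second and third entries both equal $\mu/(1+c)=\nu\ge0$. The fourth is at most the third exactly when
$$(1-1/p)(1+c+c/p)\ge1,$$
that is, when $c\ge p/(p^2-1)$. This holds because $c\ge\sqrt{2/3}>2/3$.

These increments lie in $[-2,1]$, so Hoeffding's lemma bounds their exponential moment by $e^{\lambda\nu+2\lambda^2}$. Restoring the exceptional steps adds at most
$$\mathbb E\big[\Lambda_{j-1}e^{\lambda(u+4)}p^{-u}\big]\le2\exp(1),$$
since $e^\lambda\le p$. Adding (6) and averaging over $\alpha$ proves (5).

Iteration gives $\Psi_J\le C_pm^3e^{m(\lambda\nu+2\lambda^2)}$. The test $(M_*,\{0\})$ has $\Phi=d(M_*)$. Markov's inequality with $\lambda=x/(4m)$ proves (4). □

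## 5 Arbitrary adaptive frames

A general learner's frames need not share a large subspace. We now show that distant frames can be factored out of the likelihood.

**Lemma 5.1 (Distant frames).** *Fix a stabilizer code whose label space $R$ has dimension at least $n-15m^3$. Consider at most $m$ outcomes, each of which is either near (it lies in the code) or far (it satisfies $\dim(R\cap L_\phi)\le\dim R-15m^2$). Let $M\supset R$ be a Lagrangian and let $F\in[0,1]$ be a function of $d(M)$. Then*
$$\big|\mathbb E[F\Lambda_{\rm near}\Lambda_{\rm far}]-\mathbb E[F\Lambda_{\rm near}]\,\mathbb E\Lambda_{\rm far}\big|\le p^{-m^2}.$$

*Proof.* Put $H=F\Lambda_{\rm near}$ and $P=R^\perp$. A Clifford acting as the identity on the code fixes the near outcomes. It also preserves $M$, because some code state has label space $M$. Hence it preserves $H$.

These Cliffords act transitively on independent commuting $r$-tuples with prescribed eigenvalues whose span meets $P$ trivially. To see this, choose coordinates in which the code sets certain ancilla qudits to $|0\rangle$. The tuple has independent $X$-parts on the ancillas, and a linear Clifford on the ancillas makes them the first $r$ coordinate vectors. Gates controlled by the first ancilla turn the first operator into $X_1$ with eigenvalue one. The other operators commute with it and hence act trivially on that qudit, so we can continue.

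Consequently, the mean of $H$, given that $\psi$ has such a tuple of stabilizers, is a number $H_r$ depending only on $r$. To estimate it, draw a uniform independent $r$-tuple inside $L$, where $r\le m$. Each nonzero combination is uniform in $V\setminus\{0\}$. So its span meets $P$ nontrivially with probability $\delta\le p^{m+15m^3-n}$, and $H_r$ is the mean of $H$ on the complementary event. Cauchy–Schwarz and Lemma 2.1 give
$$|H_r-\mathbb EH|\le2\sqrt{\delta\,\mathbb EH^2}\le2p^{4m^2}\sqrt\delta.$$

Expand $\Lambda_{\rm far}$ by (2), as a sum over tuples of labels with coefficients of modulus at most one. Let $N$ count the tuples contained in $L$. Let $N_{\rm bad}$ count those whose span meets $P$ nontrivially. For every other tuple, the summand is determined by the membership and eigenvalues of a basis of its span. The covariance is therefore at most
$$2p^{4m^2}\sqrt\delta\;\mathbb EN+\mathbb E[HN_{\rm bad}]+\mathbb EH\,\mathbb EN_{\rm bad}. \tag{10}$$

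For a far outcome, $L_\phi\cap P$ has codimension $\dim R-\dim(R\cap L_\phi)\ge15m^2$ in $L_\phi$. Lemma 2.1 gives
$$\mathbb EN,\ \mathbb EH\le p^{2m^2},\qquad\mathbb E[H^2N]\le p^{8m^2},\qquad\mathbb EN_{\rm bad}\le p^{-12m^2}.$$
The middle term of (10) is at most $(\mathbb E[H^2N]\,\mathbb EN_{\rm bad})^{1/2}\le p^{-2m^2}$. The other two are smaller because $n\ge100m^3$. □

**Theorem 5.2 (Universal speed limit).** *Let $0<c\le1$. Suppose a single-copy Clifford learner measures at most $m$ noisy copies of a fixed, uniformly random target and outputs a Lagrangian $M$. For $0\le x\le m$,*
$$\mathbb P\{d(M)\ge\nu m+x\}\le C_pm^3e^{-x^2/(8m)}.$$

*Proof.* A learner can simulate a smaller $c$ by randomly replacing outcomes with uniform ones. Since $\nu=0$ at and below threshold, we may assume $c^2\ge p/(p+1)$.

Call a transcript *degenerate* if some outcome $\phi_i$ and some nonempty set of earlier outcomes, with agreement space $R'$, have the following property: $\dim(R'\cap L_{\phi_i})\ge n/2$, and $\phi_i$ agrees with those outcomes on the whole intersection. There are fewer than $2^m$ choices. Under $\mathbb P_0$ each has probability at most $p^{-n/2}$. The true transcript density is $\mathbb E\Lambda\le p^{2m^2}$, so degeneracy has probability at most $2^mp^{2m^2-n/2}$.

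Fix a nondegenerate transcript and its output $M$. Start with $R=M$. While an unselected outcome satisfies $\dim(R\cap L_\phi)>\dim R-15m^2$, select it, and replace $R$ by the intersection of $M$ with the agreement space of the selected outcomes. Each selection costs at most $15m^2$ dimensions. At the end, $\dim R\ge n-15m^3$, the selected outcomes are near, and all others are far. By nondegeneracy, the selected outcomes are fresh in their original time order.

Let $F=\mathbf 1\{d(M)\ge\nu m+x\}$, and let $\varepsilon_0$ be the right side of (4). Proposition 4.1 gives $\mathbb E[F\Lambda_{\rm near}]\le\varepsilon_0$ and $\mathbb E\Lambda_{\rm near}\ge1/2$. If nothing was selected, these bounds follow from $\mathbb E|M\cap L|\le2$, and we give $R$ arbitrary eigenvalues. Applying Lemma 5.1 to $F$ and to the constant one yields
$$\mathbb E[F\Lambda]\le\varepsilon_0\,\mathbb E\Lambda_{\rm far}+p^{-m^2}\le2\varepsilon_0\,\mathbb E\Lambda+(2\varepsilon_0+1)p^{-m^2}.$$
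Now average over transcripts under $\mathbb P_0$, under which $\mathbb E\Lambda$ has mean one. The remaining errors are absorbed in $C_p$. □

## 6 Forgetting and the finite-time failure theorem

Define a *$t$-jump* from $\psi$ as follows. Choose a uniform subspace $S\subset L$ of codimension $t$. Then choose $\psi'$ uniformly among the stabilizer states that agree with $\psi$ on $S$, and write $L'$ for its label space. If $\psi$ is uniform, then $\psi$ and $\psi'$ are independent uniform stabilizer states of a uniform code. In particular, their joint law is symmetric.

**Lemma 6.1 (Forgetting).** *Let a single-copy Clifford learner measure $m$ noisy copies of a uniform target in frames $M_1,\dots,M_m$, and let $\psi'$ follow by a $t$-jump. The joint law of the transcript and $\psi'$ is within total variation distance*
$$\sum_{i=1}^m\mathbb E\min\{1,2p^{d(M_i)-t}\}+mp^{tm-n/2} \tag{11}$$
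*of the product of $\mathbb P_0$ and the uniform law. Here the expectation is over the whole experiment.*

*Proof.* Call measurement $i$ a *hit* if $M_i\cap L\cap L'\ne0$. Given $\psi$, the jump is independent of the transcript, and a nonzero $v\in L$ lies in $L'$ with probability at most
$$\mathbb P(v\in S)+(p^t+1)^{-1}\le2p^{-t}.$$
So the sum in (11) bounds the probability of any hit.

Modify the experiment so that every hit returns a uniform outcome. The two experiments can be coupled until the first hit. Without a hit, $M_i\cap S=0$ and hence $d(M_i)\le t$. The modified likelihood $\widetilde\Lambda_i$ of the first $i$ outcomes is therefore at most $p^{tm}$.

Condition on $\psi'$. The modified transcript has density $\ell_i=\mathbb E[\widetilde\Lambda_i\mid\psi']$ relative to $\mathbb P_0$. By (2),
$$\ell_i-\ell_{i-1}=c\sum_{0\ne v\in M_i}\omega^{\chi_{\phi_i}(v)}\,\mathbb E\big[\widetilde\Lambda_{i-1}\,\mathbf 1\{v\in L,\ i\text{ is not a hit}\}\,\omega^{-\sigma(v)}\ \big|\ \psi'\big].$$
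The coefficient vanishes if $v\in L'$. If $v\notin L'$, membership in $L$ first requires $S\subset v^\perp$, which has probability at most $p^{t-n}$. Given such an $S$, membership has probability $(p^t+1)^{-1}$. Every coefficient thus has modulus at most $p^{tm-n}$.

Given the earlier outcomes, the functions $\omega^{\chi_{\phi_i}(v)}$ are orthonormal under $\mathbb P_0$. Hence $\ell_i-\ell_{i-1}$ has mean square at most $p^{2tm-n}$. Summing the resulting $L^1$ bounds gives the last term of (11). □

*Proof of Theorem 1.1(ii).* Start from a uniform target. Hold it fixed for an epoch of $m/2$ rounds, apply a $t$-jump with $t=\lfloor\gamma m/2\rfloor$, and repeat. Every resulting sequence is $(\gamma,m)$-drifting.

Consider an epoch whose target is uniform and independent of the earlier transcript. Put $h=\nu m+gm/4<n$. The epoch has at most $2m$ measurement frames and candidate label spaces. By Theorem 5.2, all of them have $d<h$, except with probability $C_pm^4e^{-g^2m/128}$. On that event no candidate is correct.

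Since $h-t\le1-gm/4$ and $tm\le m^2$, Theorem 5.2 also bounds (11) by $C_pm^4e^{-g^2m/128}$. Up to an error of this size, the epoch therefore produces no success, a transcript with law $\mathbb P_0$, and an independent uniform next target. This restores the assumption for the next epoch. There are at most $T$ epochs, and the errors add, giving (1). □

**Corollary 6.2 (Adaptivity is necessary).** *If the Clifford bases are chosen independently of the outcomes, the conclusions of Theorem 1.1(ii) hold with $g=\gamma$ for every $c$, including $c=1$.*

*Proof.* For such bases, the mean number of nonzero labels in $M_i\cap L$ is at most one. A hit in a given epoch thus has probability at most $2mp^{-t}$, which replaces the sum in (11). Theorem 5.2 with $x=m$ bounds the probability of a correct candidate. The rest of the proof is unchanged. □

## 7 Interpretation and scope

With a fixed target, a learner can accumulate weak statistical evidence and decode it later. Lemma 6.1 shows that drift erases this evidence unless some frame makes more stabilizers diagonal than a jump replaces. Tracking is therefore governed by the speed at which the frames approach the target. The birth–death chain of [2] gives that speed for one update. Theorem 5.2 shows that, over the windows used here, no single-copy Clifford learner has positive speed where that update does not.

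In this model, adaptivity gives a superpolynomial saving in copies above the threshold, at small drift rates. Below the threshold, for qubits, two-copy measurements give a superpolynomial saving over all single-copy Clifford learners.

The results leave four questions open. The lower bound covers Clifford bases, not arbitrary single-copy measurements. Its hard source drifts in bursts, and evenly spaced changes are not treated. We do not claim that the exponent $1/3$ is optimal, and we do not decide drift rates between $\mu$ and $2\mu/(1+c)$. Finally, the theorem does not decide whether a fixed target below threshold can be learned from single copies in polynomial time.
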